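# The Laws of Uncertainty Cannot Be Listed: Hartley Modalities Meet Periodic Tilings

Claude

*Autonomous unpublished manuscript*

## Abstract

The logic **ATLH** of Tabatabaei and Jamroga compares an agent's uncertainty about a set of formulas with a threshold. General principles of uncertainty are *laws*: schemata that hold for every choice of the sets and thresholds. We ask which laws there are.

Although uncertainty is exactly as expressive as knowledge, its laws are not recursively enumerable. This holds for one agent, three set variables, one threshold variable and propositional side formulas, with no nested modalities and no arithmetic. The number three is optimal. For schemata without strategic operators, two set variables give a decidable problem, even with nesting and several agents. So does the absence of threshold variables, and so does the absence of both side formulas and positive numerals. The negative result extends to Shannon entropy: implication between plain equalities of joint entropies is undecidable for three random variables of unrestricted finite range, together with given functions of one variable of given range.

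## 1 Introduction

Tabatabaei and Jamroga [13] extend alternating-time temporal logic with formulas such as $\mathcal H_a^{\ge m}\beta$, read "agent $a$ has at least $m$ bits of uncertainty about the set of formulas $\beta$". They prove that the resulting logic **ATLH** is as expressive as its counterpart with knowledge operators, and exponentially more succinct.

Directly after the semantics they list a few validities, among them

$$\mathcal H_a^{\ge m}\beta\ \to\ \mathcal H_a^{\ge m}(\beta\cup\gamma).$$

This is a schema, in which the sets and the threshold are variables. Schemata are what a security argument needs if it is to apply to ballots of any size. The translation into knowledge does not handle them, because it depends on the size of $\beta$ and the value of $m$. It is natural to ask for the rest of the list.

One might expect a short answer, since the language can compare uncertainties but cannot add them. We show that no algorithm can produce the list. Already the valid schemata of the form "if these uncertainties all equal $m$, then so does that one" form a $\Pi^0_1$-complete set.

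We also locate the border of decidability. The table concerns schemata without strategic operators. A *side formula* is a formula written explicitly in the argument of $\mathcal H$.

| Set variables | Threshold variables | Side formulas | Numerals | The set of laws is |
|---|---|---|---|---|
| three | one | propositional | none | $\Pi^0_1$-complete (Theorem 1) |
| any | any | none | only 1 | $\Pi^0_1$-complete (Theorem 2) |
| at most two | any | any | any | decidable (Theorem 3) |
| any | none | any | any | decidable (Theorem 3) |
| any | any | none | only 0 | decidable (Theorem 3) |

The main tool is a list of equalities that forces a piece of evidence to reveal either all or nothing about a secret. A variant works for Shannon entropy (Theorem 5).

**Related work.** Holliday, Hoshi and Icard [5] studied the valid schemata of public announcement logic and obtained decidability results. Zero uncertainty corresponds to knowing the value of a variable [1]. Galliani and Väänänen [3] treat Hartley and Shannon measures as instances of an abstract rank function. Our Theorem 4 adapts a representation theorem of Kreps [7].

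The closest undecidability result is due to Li [9]. He reduced periodic tiling to conditional independence implication with one binary variable, and we follow him in starting from periodic tilings. Later, Li [10] and Kühne and Yashfe [8] removed the cardinality constraint. Recently, Chen [2] and Konstantinidis, Li and Mogavero [6] proved that unconditional linear information inequalities are undecidable. The latter paper also considers a single inequality between products of projection sizes, that is, between sums of Hartley measures. Its validity is decidable in polynomial time over arbitrary relations, and undecidable over totally uniform ones.

All these reductions use sums or multiples of entropies, for instance to state independence. Ours uses only equalities between single terms. It assumes no uniformity, and only three variables have unbounded range. Since it has premises, it does not imply the results on unconditional inequalities. We are not aware of earlier undecidability results for Hartley or Shannon entropy in a language that only compares single terms.

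## 2 The Logic of Uncertainty

**Models.** Fix a finite set of agents and a countably infinite set of atoms. We need only the epistemic part of the models of [13]: a set of states, an equivalence $\sim_a$ for each agent, and a valuation. Any such structure becomes a concurrent epistemic game model by adding one action that leaves each state unchanged.

**Semantic clauses.** For a set of states $W$ and finitely valued functions $f_1,\dots,f_k$ on it, put

$$\#_W(f_1,\dots,f_k)=|\{(f_1(w),\dots,f_k(w)) : w\in W\}|.$$

We omit $W$ when it is clear, and view formulas as two-valued functions. Logarithms are binary. For a finite nonempty set $\beta$ of formulas, $m\in\mathbb R$ and $\otimes\in\{<,\le,=,\ge,>\}$, the definition of [13] reads

$$M,q\models\mathcal H_a^{\otimes m}\beta\quad\text{iff}\quad \log\#_{[q]_{\sim_a}}(\beta)\otimes m .$$

The knowledge operator $\mathcal K_a$ has its usual meaning.

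**Observation 1.** If $\#(\Gamma)=\#(\Gamma\cup\Delta)$, then states that agree on $\Gamma$ agree on $\Delta$.

## 3 Motivating Example

Consider the double referendum of [13], where the vote is given by two atoms $V_A,V_B$. Let $\beta$ describe a receipt that the coercer $c$ has not yet seen.

Up to negation, there are seven nontrivial yes/no questions about the vote. Three are *balanced*: $V_A$, $V_B$ and $V_A\leftrightarrow V_B$. The other four are *guesses*, such as $V_A\wedge\neg V_B$. Suppose that $\mathcal H_c^{=m}(\beta\cup\{\theta\})$ holds for all seven questions $\theta$, with the same $m$.

Each possible receipt is compatible with a nonempty set $S$ of votes. It contributes 2 to $\#(\beta,\theta)$ if $\theta$ splits $S$, and 1 otherwise. The proportions of questions that split $S$ are:

| Size of $S$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Balanced questions | 0 | 2/3 | 1 | 1 |
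| Guesses | 0 | 1/2 | 3/4 | 1 |

The average of $\#(\beta,\theta)$ is the same for both kinds of question, so sizes 2 and 3 cannot occur. Thus *every receipt either reveals the vote or excludes no vote at all*. In particular, all three-valued questions about the vote give the same count. Hence the following holds for every $\beta$, $m$ and $m'$:

$$\bigwedge_\theta\mathcal H_c^{=m}(\beta\cup\{\theta\})\ \wedge\ \mathcal H_c^{=m'}(\beta\cup\{V_A,V_A\wedge V_B\})\ \to\ \mathcal H_c^{=m'}(\beta\cup\{V_B,V_A\wedge V_B\}).$$

The premises force states to exist: if a receipt occurs with two votes, it also occurs with the other two. We will use this effect to build a grid.

## 4 Schemata and Laws

### 4.1 Syntax

Fix *set variables* $X,Y,\dots$ and *threshold variables* $m,m',\dots$. A *numeral* is $\log k$ for a positive integer $k$. *Schemata* are given by

$$\sigma::=p\mid\neg\sigma\mid\sigma\wedge\sigma\mid\mathcal K_a\sigma\mid\mathcal H_a^{\otimes t}\Gamma .$$

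Here $t$ is a threshold variable or a numeral, and $\Gamma$ is a finite nonempty set of set variables and schemata. The schemata in $\Gamma$ are its *side formulas*. A schema is *pure* if it has no side formulas and no numeral other than 0.

### 4.2 Semantics

An *instance* replaces each threshold variable by a real number and each set variable by a finite nonempty set of **ATLH** formulas. Each $\Gamma$ is then read as the union of these sets, together with its instantiated side formulas. A schema is a *law* if all its instances are valid.

**Observation 2.** A schema is a law iff it holds at every state of every model, for all values of the thresholds and all interpretations of the set variables as finitely valued functions on states.

Indeed, a finite set of formulas defines such a function. Conversely, such a function can be encoded by fresh atoms, one for each value. We use this reading from now on. It does not matter whether infinite models are allowed, by Lemma 4 in the appendix.

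## 5 Three Set Variables Are Undecidable

### 5.1 Periodic Tilings

A *tile set* is a finite nonempty set $\mathcal T$ in which each tile $t$ has labels $\mathrm{in}_d(t)$ and $\mathrm{out}_d(t)$ for $d\in\{1,2\}$. Let $e_1,e_2$ be the unit vectors. A *periodic tiling* is a map $\tau:\mathbb Z_N^2\to\mathcal T$, for some $N\ge1$, such that

$$\mathrm{out}_d(\tau(u))=\mathrm{in}_d(\tau(u+e_d))\quad\text{for all }u,d .$$

We use the known fact that the existence of a periodic tiling is $\Sigma_1^0$-complete [4, 11].

### 5.2 The Main Result

**Theorem 1.** *It is $\Pi^0_1$-complete to decide whether a schema*

$$\mathcal H_a^{=m}\Gamma_1\wedge\dots\wedge\mathcal H_a^{=m}\Gamma_k\ \to\ \mathcal H_a^{=m}\{X_0\}\tag{1}$$

*is a law, where $m$ is a threshold variable and each $\Gamma_i$ consists of propositional formulas and variables among $X_0,X_1,X_2$. The number $k$ can be fixed.*

We construct such a schema from a tile set $\mathcal T$. Let $P=\mathbb Z_4^2$ be the set of *positions*. Fix finitely many atoms and a surjection from their valuations onto $P\times\mathcal T$. Every state then has a position $\mathrm{pos}$ and a tile $\mathrm{tile}$.

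Inside an argument of $\mathcal H$, a function $\theta$ of $(\mathrm{pos},\mathrm{tile})$ abbreviates the propositional formulas "$\theta=v$", one for each value $v$. A partition of $P$ stands for the function that returns the block containing $\mathrm{pos}$.

The *shape* of a partition lists the sizes of its non-singleton blocks. Let $\Pi$ consist of all partitions of $P$ of shape $(2,2,2,2)$ or $(5)$. Each has twelve blocks.

A *seam* is a pair $(d,j)\in\{1,2\}\times\mathbb Z_4$. Its partition $\pi_{d,j}\in\Pi$ has the four non-singleton blocks $\{u,u+e_d\}$ with $u_d=j$. Its label function is

$$\lambda_{d,j}=\begin{cases}\mathrm{out}_d(\mathrm{tile})&\text{if }\mathrm{pos}_d=j,\\ \mathrm{in}_d(\mathrm{tile})&\text{otherwise.}\end{cases}$$

With $i$ ranging over $\{0,1,2\}\subseteq\mathbb Z_4$, the schema $\sigma_{\mathcal T}$ has the form (1) with these premises:

- **(a)** $\mathcal H_a^{=m}\{X_i,\pi\}$, for all $i$ and all $\pi\in\Pi$;
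- **(b)** $\mathcal H_a^{=m}(\{X_i: i\ne j\}\cup\{\pi_{d,j},\lambda_{d,j}\})$, for all seams $(d,j)$.

*Proof sketch.* The schema fails iff $\mathcal T$ has a periodic tiling. On a tiled torus, the variables $X_i$ name the cells of three diagonally shifted grids of $4\times4$ squares. This is a familiar cover from dimension theory, in which every $2\times2$ square lies within a cell of some grid.

Conversely, premises (a) force each value of $X_i$ to occur with one position or with all sixteen. Failure of the conclusion provides one complete cell. Premises (b) spread completeness to overlapping cells and make adjacent tiles match. The full proof is in the appendix. ∎

**Corollary 1.** *No sound calculus with a recursively enumerable set of theorems derives all laws of the form (1). Moreover, no computable function of the schema bounds the least $m$ at which a non-law of this form fails.*

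*Proof.* The first claim is immediate. A failure of (1) requires $m$ to be the logarithm of an integer, and for each such value failure is decidable by Theorem 3(ii) below. A computable bound would therefore contradict Theorem 1. ∎

### 5.3 One Bit Instead of Side Formulas

With more variables, side formulas are unnecessary. It is enough to be able to mention one bit.

**Theorem 2.** *The set of laws is $\Pi_1^0$-complete for Boolean combinations of schemata $\mathcal H_a^{\otimes t}\Gamma$ in which $a$ is a fixed agent, $\Gamma$ contains only set variables, and $t$ is a threshold variable or the numeral $1$.*

The proof, in the appendix, first simulates the side formulas by set variables with prescribed uncertainties. It then defines all the required numerals from the numeral 1.

## 6 Where the Laws Are Decidable

The next theorem allows several agents and arbitrary nesting.

**Theorem 3.** *Being a law is decidable for each of the following classes of schemata of Section 4.1:*

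- *(i) schemata with at most two set variables;*
- *(ii) schemata without threshold variables;*
- *(iii) pure schemata.*

*Proof sketch.* A counterexample can be cut into finitely many tables, each describing an epistemic class, and reassembled from them. In case (i) a table is a labelled bipartite graph, and its existence reduces to Presburger arithmetic. In case (ii) the tables can be made small. In case (iii) only the order of the uncertainties matters. Details are in the appendix. ∎

The possible orders in the pure case have a short description. For a finite set $V$ of set variables, call $h:2^V\to\mathbb R$ *admissible* if $h(\emptyset)=0$ and, for all $A,B,C\subseteq V$:

- **Monotonicity.** $h(A)\le h(A\cup B)$.
- **Augmentation.** If $h(A)=h(A\cup B)$, then $h(A\cup C)=h(A\cup B\cup C)$.

These are Kreps' axioms for preferences over menus [7]. Every function $A\mapsto\log\#_W(A)$ with $W\neq\emptyset$ is admissible, by Observation 1.

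**Theorem 4.** *Let $\sigma$ be a Boolean combination of pure schemata $\mathcal H_a^{\otimes t}\Gamma$ for one agent $a$. Then $\sigma$ is a law iff it holds for all threshold values and all admissible $h$, when $\mathcal H_a^{\otimes t}\Gamma$ is read as $h(\Gamma)\otimes t$.*

The proof is in the appendix. In this fragment, two axioms account for all the laws. By Theorem 2, no effective list does so once the numeral 1 is added.

## 7 Case Study: Shannon Entropy

Shannon entropy $H$ is the alternative measure mentioned in [13]. Adopting it does not remove the undecidability.

**Theorem 5.** *The following problem is $\Pi_1^0$-hard. The input is a finite set $C$ and tuples $\Gamma_1,\dots,\Gamma_k$, each consisting of variables among $X_0,X_1,X_2$ and explicitly given functions of a $C$-valued variable $U$. The question is whether*

$$H(\Gamma_1)=\dots=H(\Gamma_k)\quad\text{implies}\quad H(X_0)=H(\Gamma_1)$$

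*for all finitely supported distributions of $(X_0,X_1,X_2,U)$. The number $k$ can be fixed.*

The construction changes in one place: in the definition of $\Pi$, shape $(5)$ is replaced by shape $(4)$. The all-or-nothing argument is different, and is given in the appendix.

## 8 Conclusion

Every uncertainty formula can be rewritten in terms of knowledge, but the principles that hold uniformly in the sets and thresholds cannot be effectively listed. In the absence of strategic operators, this happens exactly from three set variables onward. The lower bounds persist in any larger language of schemata, including one with strategic operators.

We have not determined the complexity of the two-variable case, or whether Theorem 2 holds with a bounded number of set variables. We also leave open whether three is the optimal number for Shannon entropy.

## A Detailed Proofs

### Proof of Theorem 1

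**Lemma 1.** *Let $X$ be finitely valued on $W$, and suppose that $\#(X,\pi)$ is the same for all $\pi\in\Pi$. Then each value of $X$ occurs with exactly one position or with all sixteen.*

*Proof.* Let $S_x$ be the set of positions that occur with the value $x$. Then $\#(X,\pi)$ is the sum over $x$ of twelve minus the number of blocks of $\pi$ that miss $S_x$.

Fix $S\subseteq P$ of size $k\ge1$. A uniformly random $j$-element subset of $P$ misses $S$ with probability $q_j=\binom{16-j}{k}/\binom{16}{k}$. So the average number of blocks missing $S$ is $q_5+11q_1$ for shape $(5)$, and $4q_2+8q_1$ for shape $(2,2,2,2)$. The difference is

$$D(S)=q_5+3q_1-4q_2=\sum_{j=1}^4(\delta_1-\delta_j),\qquad\text{where}\quad \delta_j=q_j-q_{j+1}=\frac{\binom{15-j}{k-1}}{\binom{16}{k}} .$$

The sequence $\delta_j$ is nonincreasing, so $D(S)\ge0$. If $2\le k\le15$, then $\delta_1-\delta_2=\binom{13}{k-2}/\binom{16}{k}>0$, so $D(S)>0$. The hypothesis gives $\sum_xD(S_x)=0$, and the claim follows. ∎

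**Lemma 2.** *If $\mathcal T$ has a periodic tiling, then $\sigma_{\mathcal T}$ is not a law.*

*Proof.* By repeating the tiling $\tau$, we may assume that 4 divides $N$. Take one epistemic class $W=\mathbb Z_N^2$, with $\mathrm{pos}(u)=u\bmod 4$ and $\mathrm{tile}(u)=\tau(u)$. Partition $W$ into the $4\times4$ squares whose lower left corners have position $(i+1,i+1)$. Let $X_i(u)$ be the square containing $u$.

Each square contains each position once. Hence $\#(X_i,\pi)=12N^2/16$ for all $\pi\in\Pi$, and premises (a) hold with $m=\log(12N^2/16)$.

The states $u$ and $u+e_d$ can have different values of $X_i$ only if $\mathrm{pos}_d(u)=i$. So for $i\ne j$, the classes of $(X_i,\pi_{d,j})$ are the pairs $\{u,u+e_d\}$ with $\mathrm{pos}_d(u)=j$, and singletons. These classes do not depend on $i\neq j$. The function $\lambda_{d,j}$ is constant on them because $\tau$ is a tiling. Thus premises (b) hold with the same $m$.

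The conclusion fails, since $\#(X_0)=N^2/16$. ∎

**Lemma 3.** *Suppose that $\mathrm{pos}$, $\mathrm{tile}$ and finitely valued $X_0,X_1,X_2$ on a set $W$ satisfy the following.*

- *(P1) Each value of each $X_i$ occurs with one position or with all positions.*
- *(P2) If $i\ne j$, then states that agree on $X_i$ and $\pi_{d,j}$ also agree on $\lambda_{d,j}$ and on every $X_{i'}$ with $i'\ne j$.*
- *(P3) Some value of $X_0$ occurs with two positions.*

*Then $\mathcal T$ has a periodic tiling.*

*Proof.* **Points.** Fix a state $w$ and let $x=\mathrm{pos}_1(w)$. Choose $i^*\in\{0,1,2\}\setminus\{x-1,x\}$. For each $i$ there is $j\in\{x-1,x\}$ different from both $i$ and $i^*$. The position of $w$ lies in a two-element block $B$ of $\pi_{1,j}$. By (P2), states with positions in $B$ agree on $X_i$ iff they agree on $X_{i^*}$. This has two consequences.

First, a state that agrees with $w$ on $\mathrm{pos}$ and on one $X_i$ agrees with it on all three. So the *point* $(\mathrm{pos},X_0,X_1,X_2)(w)$ is determined by its position and any one other entry.

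Second, by (P1), the value $X_i(w)$ occurs with all positions iff it occurs with the other position in $B$. The same holds for $X_{i^*}(w)$. Hence either all three values of $w$ occur with all positions, or none does.

Let $G$ be the set of points whose three values occur with all positions. It is finite, and it is nonempty by (P1) and (P3).

**Shifts.** Let $g\in G$ have position $u$, let $d\in\{1,2\}$, and choose $i\ne u_d$. There is exactly one point $s_d(g)$ with position $u+e_d$ and the same value of $X_i$ as $g$. It lies in $G$. By (P2) for the seam $(d,u_d)$, it agrees with $g$ on every $X_{i'}$ with $i'\ne u_d$, so it does not depend on the choice of $i$.

From $s_d(g)$ we recover $u$ and $X_i(g)$, hence $g$. Thus $s_d$ is a permutation of $G$.

**Commutation.** Choose $i\notin\{u_1,u_2\}$. Both $s_1s_2(g)$ and $s_2s_1(g)$ have position $u+e_1+e_2$ and the same value of $X_i$ as $g$. They are therefore equal.

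**Tiles.** For each $g\in G$ choose a state with point $g$, and let $t(g)$ be its tile. Apply (P2) for the seam $(d,u_d)$ to the states chosen for $g$ and $s_d(g)$. It gives

$$\mathrm{out}_d(t(g))=\mathrm{in}_d(t(s_d(g))).$$

So for any $g_0\in G$, the map $\tau(x,y)=t(s_1^xs_2^y(g_0))$ is a periodic tiling with $N=|G|!$. ∎

To prove the theorem, suppose that $\sigma_{\mathcal T}$ fails at a state with epistemic class $W$. Lemma 1 gives (P1). Premises (a) and (b) give (P2) by Observation 1. If (P3) failed, we would have $\#(X_0)=\#(X_0,\pi)=2^m$, and the conclusion would hold.

By Lemmas 2 and 3, $\sigma_{\mathcal T}$ is therefore a law iff $\mathcal T$ has no periodic tiling. The number of premises is $3|\Pi|+8$, independently of $\mathcal T$. Membership in $\Pi^0_1$ follows from Lemma 4 below. ∎

### Proof of Theorem 2

**Removing side formulas.** Let $C=P\times\mathcal T$, and let $\Theta$ be the set of functions on $C$ used in $\sigma_{\mathcal T}$. For $D\subseteq C$ of size $n\ge3$, take fresh set variables $I_c$ for $c\in D$, and $Y_\theta$ for $\theta\in\Theta$. Their *reference interpretation* on $D$ makes $I_c$ the indicator of $c$, and $Y_\theta$ the restriction of $\theta$.

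Let $\rho_D$ be the conjunction of $\mathcal H_a^{=\log\#_D(A)}A$ over all nonempty sets $A$ of these variables. The numerals are computed in the reference interpretation.

*Claim.* If $\rho_D$ holds on a class $W$, there is a map $\kappa:W\to D$ such that $Y_\theta$ and $\theta\circ\kappa$ induce the same partition of $W$, for each $\theta\in\Theta$.

The tuple $(I_c)_{c\in D}$ takes $n$ values on $W$, which we regard as binary vectors. Deleting one coordinate leaves $n$ vectors, and deleting any two leaves $n-1$. So for every pair of coordinates, some two vectors differ exactly there. There are equally many pairs of vectors and pairs of coordinates, so this correspondence is a bijection.

It follows that coordinate $c$ separates exactly $n-1$ pairs of vectors. If it splits the vectors into parts of sizes $k$ and $n-k$, then $k(n-k)=n-1$, so $k\in\{1,n-1\}$. Thus $I_c$ singles out one vector $v_c$. The $v_c$ are distinct, since $(I_c,I_{c'})$ takes three values for $c\ne c'$. Put $\kappa(w)=c$ if $w$ has vector $v_c$.

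By Observation 1, $Y_\theta$ is a function of $\kappa$. The indicators other than $I_c,I_{c'}$ identify just $v_c$ and $v_{c'}$. Adding $Y_\theta$ to them gives count $n$ if it separates these two vectors, and $n-1$ otherwise. The same is true in the reference interpretation. This proves the claim.

Let $\sigma_D$ be $\rho_D\to\sigma_{\mathcal T}'$, where $\sigma_{\mathcal T}'$ is $\sigma_{\mathcal T}$ with each $\theta$ replaced by $Y_\theta$. If $\sigma_D$ fails, then setting $(\mathrm{pos},\mathrm{tile})=\kappa$ refutes $\sigma_{\mathcal T}$. Conversely, a counterexample to $\sigma_{\mathcal T}$ realizes a set $D\subseteq C$ with at least sixteen elements, by (P1) and (P3). Composing the reference interpretation with $(\mathrm{pos},\mathrm{tile})$ refutes $\sigma_D$. Hence $\sigma_{\mathcal T}$ is a law iff $\bigwedge_D\sigma_D$ is.

**Removing numerals.** Choose $l$ with $2^l\ge|C|$. Replace each numeral $\log k$ by a fresh threshold variable $m_k$. With fresh set variables $B_i$ and $Z_k$, add the premise

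$$\bigwedge_{i=1}^{l}\mathcal H_a^{\le1}\{B_i\}\ \wedge\ \bigwedge_{k=1}^{2^l}\mathcal H_a^{=m_k}\{Z_k\}\ \wedge\ \bigwedge_{k=1}^{2^l-1}\mathcal H_a^{>m_k}\{Z_{k+1}\}\ \wedge\ \mathcal H_a^{=m_{2^l}}\{B_1,\dots,B_l\}.$$

It implies $1\le\#(Z_1)<\dots<\#(Z_{2^l})\le2^l$, and hence $m_k=\log k$. It can be satisfied without changing any old count: replace $W$ by $W\times\{0,1\}^l$ and interpret the new variables on the second factor.

The resulting schema is thus a law iff $\sigma_{\mathcal T}$ is. Membership in $\Pi_1^0$ again follows from Lemma 4. ∎

### Proofs of Theorems 3 and 4

Let $C$ be a finite nonempty set of *colours* and $V$ a finite set of set variables. A *$(C,V)$-table* is a finite set $R\subseteq C\times\mathbb N^V$ in which every colour occurs. Its *counts* are

$$\#_R(A,\theta)=|\{(\theta(c),x|_A):(c,x)\in R\}|,$$

where $A\subseteq V$ and $\theta$ is a function on $C$.

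A *system* specifies pairs $(C_1,V_1),\dots,(C_r,V_r)$ and a condition on unknown $(C_l,V_l)$-tables $R_l$. The condition is a Boolean combination of comparisons among their counts and positive integers.

**Lemma 4.** *From a schema $\sigma$ with set of set variables $V$, one can compute finitely many systems, with all $V_l=V$, such that $\sigma$ is not a law iff one of them is solvable. Moreover:*

- *if $\sigma$ has no threshold variables, counts are compared only with integers;*
- *if $\sigma$ is pure, all functions $\theta$ are constant and no integer other than 1 occurs.*

*Every non-law has a finite counterexample, and the non-laws are recursively enumerable.*

*Proof.* A *type* is a truth assignment to the subschemata of $\sigma$, side formulas included, that respects $\neg$ and $\wedge$. We form one system for each choice of the following data.

- A set $T$ of types, one of which makes $\sigma$ false.
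- For each agent $a$ and $c\in T$, a set $C_{a,c}\subseteq T$ containing $c$. Its members must agree on all subschemata beginning with $\mathcal K_a$ or $\mathcal H_a$. They must make $\mathcal K_a\psi$ true iff they all make $\psi$ true.

The unknowns are $(C_{a,c},V)$-tables $R_{a,c}$. For a subschema $\chi=\mathcal H_a^{\otimes t}\Gamma$, let $A=\Gamma\cap V$, and let $\theta$ restrict a type to the side formulas of $\Gamma$. We require

$$\log\#_{R_{a,c}}(A,\theta)\otimes t\quad\text{iff}\quad c\text{ makes }\chi\text{ true}.$$

Take the conjunction of these requirements and quantify the threshold variables existentially. Quantifier elimination for $(\mathbb R,<)$ leaves comparisons among logarithms of counts and numerals. Dropping the logarithms gives a system with the two listed properties.

Given a counterexample, let $T$ be the set of realized types. Choose a state of each type $c$, and let $R_{a,c}$ record the types and variable values in its $a$-class. This solves one of the systems.

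Conversely, take a solution together with witnessing thresholds. Regard all table entries as elements of $\mathbb Z_n$, for a large $n$. Let $W_a$ be the disjoint union of the tables $R_{a,c}$ over $c\in T$. Write $x(w)\in\mathbb Z_n^V$ for the entries of a row $w$.

The states of our model are the triples $(c,(w_a)_a,v)$, where $c\in T$, each $w_a\in W_a$ has colour $c$, and $v\in\mathbb Z_n^V$. Atoms are interpreted by $c$ and set variables by $v$. Two states are $a$-equivalent if their rows $w_a,w_a'$ belong to the same table and

$$v-x(w_a)=v'-x(w_a').$$

An $a$-class is thus given by a table $R$ and an offset $o$. Every colour occurs in every $W_b$. So the pairs $(c,v)$ occurring in the class are exactly the pairs $(c,x+o)$ with $(c,x)\in R$. Translation by $o$ preserves counts.

By induction, using the conditions on the sets $C_{a,c}$, a subschema holds at a state iff the type in its first component makes it true. We obtain a finite counterexample. Finally, solutions of systems can be searched for exhaustively, so the non-laws are recursively enumerable. ∎

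*Proof of Theorem 3(i).* We decide systems with all $|V_l|\le2$ by recursion on $\sum_l|V_l|$. Let $b$ bound all integers in the system and all $|C_l|$. Call tables *large* if each $X\in V_l$ takes more than $b$ values in $R_l$, for every $l$.

**Solutions that are not large.** Suppose that $X$ takes at most $b$ values in $R_l$. Rename them into $\{1,\dots,b\}$ and move them into the colour. The new colour set is a subset of $C_l\times\{1,\dots,b\}$ that projects onto $C_l$. A count $\#(A,\theta)$ becomes $\#(A\setminus\{X\},\theta')$, where $\theta'(c,x)=(\theta(c),x)$ if $X\in A$, and $\theta'(c,x)=\theta(c)$ otherwise.

There are finitely many choices of $l$, $X$ and the new colour set. Each gives a smaller system, whose solutions yield solutions of the original. We decide these recursively.

**Large solutions.** In large tables, a count with $A=\emptyset$ equals $|\theta(C_l)|\le b$, and all other counts exceed $b$. So every comparison involving an integer or a count with $A=\emptyset$ has a known truth value. Substituting these values leaves a condition $\Psi$ that only compares counts with $A\ne\emptyset$. We must decide whether large tables can satisfy $\Psi$.

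Adding dummy columns, assume that each table has exactly two variables $X,Y$. We describe tables by the frequencies of local configurations, as is usual for two-variable logics [12].

An *edge* of a table is a pair of values of $(X,Y)$ that occurs in it. Its *kind* is the nonempty set of colours that occur with it. The *star* of a value of $X$ or $Y$ is the nonempty set of kinds of its edges. Let $z_S$ count the edges of kind $S$. Let $x_F$ and $y_F$ count the values of $X$ and $Y$, respectively, with star $F$. Then:

- **(E1)** For each $S$, the sums $\sum_{F\ni S}x_F$ and $\sum_{F\ni S}y_F$ both vanish if $z_S=0$, and both lie in $[1,z_S]$ otherwise.
- **(E2)** Every colour belongs to some $S$ with $z_S>0$.

The counts are linear forms in these numbers:

$$\#(\{X\},\theta)=\sum_F\big|\theta\big({\textstyle\bigcup}F\big)\big|\,x_F,\qquad \#(\{X,Y\},\theta)=\sum_S|\theta(S)|\,z_S,$$

and similarly for $Y$. It is decidable in Presburger arithmetic whether (E1) and (E2) for all tables, together with $\Psi$, have a solution in nonnegative integers. It remains to build large tables from such a solution.

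For each table take $x_F$ left vertices and $y_F$ right vertices marked $F$, and $z_S$ edges of kind $S$. By (E1), we can map the edges of kind $S$ onto the left vertices whose mark contains $S$, and likewise onto the right vertices. This gives a bipartite multigraph in which the star of each vertex is its mark.

Choose one $n>b$ that exceeds the number of edges in each multigraph, and number the edges of each by distinct elements of $\mathbb Z_n$. For an edge $e$ from $u$ to $v$, include the rows

$$\big(c,\ (u,i),\ (v,i+e)\big)\qquad\text{for all } i\in\mathbb Z_n\text{ and all }c\text{ in the kind of }e .$$

The last two entries determine $e$, so no parallel edges merge. Each $(u,i)$ has the star of $u$, and similarly on the right. Every colour occurs, by (E2).

The resulting tables are large, and their frequencies are $n$ times the given ones. Since $\Psi$ is invariant under common scaling, they satisfy it. ∎

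*Proof of Theorem 3(ii).* Let $b$ bound the integers in the system, and let $s$ be the number of counts it mentions. In a solution, keep one row of each colour. For each count with value $k$, also keep $\min(k,b+1)$ rows that witness distinct tuples. This preserves $\min(k,b+1)$, and hence every comparison. So it suffices to try tables with at most $|C_l|+s(b+1)$ rows, up to renaming of values. ∎

The remaining claims use the next lemma. Its choice of weights follows Kreps [7].

**Lemma 5.** *Let $h_1,\dots,h_r:2^V\to\mathbb R$ be admissible. There are finite nonempty sets $W_l$ carrying interpretations of $V$, and an increasing bijection $g:\mathbb R\to\mathbb R$ with $g(0)=0$, such that $\log\#_{W_l}(A)=g(h_l(A))$ for all $l$ and $A$.*

*Proof.* Let $0=v_0<\dots<v_L$ be all the values of the $h_l$. Put $\Lambda=2^{|V|}$ and $f(v_i)=\Lambda^{L-i}$. Choose $g$ so that $g(v_i)=f(0)-f(v_i)$.

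Fix $h=h_l$. Call $B$ *closed* if $h(B\cup\{X\})>h(B)$ for all $X\notin B$. Put $\bar A=\{X:h(A\cup\{X\})=h(A)\}$. By augmentation, $h(\bar A)=h(A)$, and every closed superset of $A$ contains $\bar A$. By monotonicity, $\bar A$ is closed.

Define integers $w_B$ for closed sets $B$, starting from the largest, by

$$w_B=f(h(B))-\sum_{B'\supsetneq B,\ B'\text{ closed}}w_{B'} .$$

Inductively, $0\le w_B\le f(h(B))$. Indeed, the sum has fewer than $\Lambda$ terms, each nonnegative and at most $f(h(B'))\le f(h(B))/\Lambda$. For every $A$, the weights of its closed supersets add up to $f(h(\bar A))=f(h(A))$.

Give each closed set $B$ its own $w_B$ bits, and let $W_l$ consist of all assignments to these bits. Let $X$ return the bits of all closed $B$ with $X\notin B$. The variables in $A$ then jointly return the bits of the closed sets $B\not\supseteq A$. There are $f(0)-f(h(A))=g(h(A))$ such bits. ∎

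*Proof of Theorem 3(iii).* Consider a system obtained from a pure schema. Replace each count $\#_{R_l}(A,\theta)$ by $h_l(A)$, and the integer 1 by 0. The system is solvable iff the resulting condition holds for some admissible $h_1,\dots,h_r$. For one direction, take logarithms. For the other, apply Lemma 5 and combine each tuple of values with every colour.

Both admissibility and the condition depend only on the order of the finitely many values $h_l(A)$, with $h_l(\emptyset)=0$. So a finite search decides the question. ∎

*Proof of Theorem 4.* A counterexample to $\sigma$ yields the admissible function $A\mapsto\log\#(A)$, which falsifies $\sigma$. Conversely, suppose that $\sigma$ fails for an admissible $h$ and some thresholds. Apply Lemma 5 with $r=1$, make $W_1$ a single epistemic class, and apply $g$ to the thresholds. This is a counterexample. ∎

### Proof of Theorem 5

Take $U=(\mathrm{pos},\mathrm{tile})$. Use the tuples of premises (a) and (b), with $\Pi$ replaced by the set $\Pi'$ of partitions of shape $(2,2,2,2)$ or $(4)$.

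**Lemma 6.** *If $H(X,\pi)$ is the same for all $\pi\in\Pi'$, then each value in the support of $X$ occurs with one position or with all sixteen.*

*Proof.* For $B\subseteq P$ put

$$\ell(B)=\sum_x\Pr[X=x,\ \mathrm{pos}\in B]\cdot H(\mathrm{pos}\mid X=x,\ \mathrm{pos}\in B),$$

omitting terms of probability zero. By the chain rule,

$$\sum_{B\in\pi}\ell(B)=H(X,\mathrm{pos})-H(X,\pi).$$

This has a common value $L$ for all $\pi\in\Pi'$. Singletons contribute zero, so $\ell(Q)=L$ for every four-element set $Q$. Any two pairs of positions can be completed to shape $(2,2,2,2)$ by the same three further pairs. Hence $\ell$ is constant on pairs, with value $L/4$.

Fix a four-element set $Q$, identify it with $\mathbb F_2^2$, and let $\xi_1,\xi_2,\xi_3$ be the nonzero linear forms. Any two of them determine an element of $Q$. So for a random element $Z$ of $Q$,

$$\sum_{i<j}I(\xi_i(Z);\xi_j(Z))=3H(Z)-2\sum_iH(Z\mid\xi_i(Z)).$$

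Apply this to $\mathrm{pos}$ conditioned on $X=x$ and $\mathrm{pos}\in Q$. Multiply by the probability of that event and sum over $x$. The level sets of the $\xi_i$ are the six pairs in $Q$, so the right side becomes

$$3\ell(Q)-2\cdot6\cdot L/4=0 .$$

In each of these conditional distributions, the $\xi_i$ are therefore pairwise independent.

Their biases $b_i=\mathbb E(-1)^{\xi_i}$ then satisfy $b_1b_2=b_3$, $b_2b_3=b_1$ and $b_1b_3=b_2$. So either all biases vanish or all have absolute value 1. The conditional distribution is accordingly uniform on $Q$ or concentrated at one position.

If some value $x$ occurred with two positions and missed a third, a set $Q$ containing these three positions would give a contradiction. ∎

Suppose that $\mathcal T$ has a periodic tiling, and take the uniform distribution on the torus of Lemma 2. Both shapes give

$$H(\mathrm{pos}\mid X_i,\pi)=\tfrac{8}{16}\cdot1=\tfrac4{16}\cdot2=\tfrac12 .$$

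As shown in that lemma, each tuple in (b) induces the same partition as a tuple in (a). So all premise tuples have entropy $\log N^2-\tfrac12$, whereas $H(X_0)=\log N^2-4$. The implication fails.

Conversely, suppose that the implication fails for a distribution with support $W$. Lemma 6 gives (P1). If $H(\Gamma)=H(\Gamma\cup\Delta)$, then $\Gamma$ determines $\Delta$ on $W$, and this gives (P2). Finally, $H(X_0)\ne H(X_0,\pi)$ gives (P3). By Lemma 3, $\mathcal T$ has a periodic tiling. ∎
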